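# A Short Proof of the $O(mn^4\ln n)$ Learning Bound for Neural Networks with Self-Feedback Connections

Claude

*Autonomous unpublished manuscript*

***Abstract*— The main theorem of Zhang, Zhang, and Wu states that an ellipsoid algorithm for storing $m$ samples in a network of $n$ threshold elements is complete and has complexity $O(mn^4\ln n)$. We change the update rule and prove completeness and the same bound for all $m$ and $n$. The proof rests on one potential function and one elementary inequality. It needs no volume estimate, Newton step, randomization, or fast matrix multiplication. We then show that a change is necessary: with the update rule as printed, the algorithm can miss an existing solution. Finally, the proof is compared with the known routes to the bound.**

## I. Introduction

A network of threshold elements serves as an associative memory when its training samples are stable states. For each element, stability is a system of $m$ linear inequalities in $n$ unknowns with coefficients $\pm1$. Theorem 1 of Zhang, Zhang, and Wu [1] asserts that the ellipsoid method decides each system in $O(n^2\ln n)$ iterations of cost $O(mn)$, so that the network is learned in $O(mn^4\ln n)$ operations.

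The argument in [1] relies on a false lemma, and Section III shows that the theorem itself fails for the algorithm printed there. The usual analysis of the ellipsoid method [2] restores completeness but loses a factor of $n$. The full bound can be recovered by combining two algorithms of Vaidya [3], [4], or from the cutting-plane methods of [5], [6]. These routes require the analysis of a barrier, a recentering procedure, and a scheme for maintaining approximate inverses.

In this paper we change the update and keep every guarantee claimed in the theorem. The algorithm is deterministic, accepts any training set, may use any violated inequality, and takes $O(n^2\ln n)$ iterations of cost $O(mn)$. Its outline is that of the Yamnitsky–Levin algorithm [7], [8]: a fixed vector is kept as a positive combination of the constraints while a determinant grows. The new ingredient is a fourth-power penalty, which makes the progress per iteration an absolute constant. The whole proof is in Section II.

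## II. Learning Problem and Algorithm

### A. The Inequality System

Let $s^1,\dots,s^m\in\{\pm1\}^n$ be distinct training samples, where $n\ge2$. In particular $m\le2^n$. On input $s$, element $i$ outputs $1$ if $\sum_jw_{ij}s_j\ge\theta_i$ and $-1$ otherwise. As in [1], the weight $w_{ii}$ is set aside to exclude the trivial solution. Fix $i$ and form the column vectors

$$x=\big(\theta_i,(w_{ij})_{j\ne i}\big),\qquad c_\alpha=s_i^\alpha\big(-1,(s_j^\alpha)_{j\ne i}\big).$$

Element $i$ reproduces all the samples exactly when

$$c_\alpha^Tx\ge0\quad\text{if }s_i^\alpha=1,\qquad c_\alpha^Tx>0\quad\text{if }s_i^\alpha=-1.\tag{1}$$

Up to the sign of $x$, this is system (3) of [1]. A learning algorithm is *complete* if, for every $i$, it solves (1) or correctly reports that there is no solution. In the first case any $w_{ii}\in[0,1]$ may be used. In the second case one takes $w_{ii}=1$ and $x=0$.

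Lowering $\theta_i$ slightly makes a solution of (1) satisfy every inequality strictly. It therefore suffices to decide

$$Cx>0,\tag{2}$$

where $C$ has rows $c_\alpha^T$. By Gaussian elimination, keep a maximal independent set of columns of $C$ and set the other unknowns to zero. The range of $C$ is unchanged. For the rest of this section, $C$ is thus an $m\times d$ matrix with entries $\pm1$ and rank $d\le\min(m,n)$.

We write $|\cdot|$ for the Euclidean norm. As in [1], complexity counts exact real operations, including comparisons and square roots.

### B. Modified Ellipsoid Learning Algorithm

For each sample we store a pair $(y_\alpha,u_\alpha)$ with $y_\alpha>0$ and $u_\alpha\in R^d$. These pairs determine

$$p_\alpha=\frac{u_\alpha}{y_\alpha},\qquad v=\sum_\alpha y_\alpha c_\alpha,\qquad B=\sum_\alpha c_\alpha u_\alpha^T.$$

Let $\epsilon=1/100$, $\tau=1/2000$, and $N=\lceil10^4n^2\ln2n\rceil$.

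*Algorithm:*

1) Set $y_\alpha=mn$ and $u_\alpha=c_\alpha$ for all $\alpha$.

2) Repeat the following $N$ times.

   2.1) If $|p_\beta|>1$ for some $\beta$, let $e=p_\beta/|p_\beta|$ and replace every $u_\alpha$ by $u_\alpha-\frac12(e^Tu_\alpha)e$.

   2.2) Otherwise, compute
   $$x=B^{-T}\sum_\alpha|p_\alpha|^4p_\alpha.\tag{3}$$
   If $Cx>0$, return $x$. If not, choose any $\beta$ with $c_\beta^Tx\le0$, and let $\lambda=1/|B^{-1}c_\beta|$ and $e=\lambda B^{-1}c_\beta$. Replace every pair by
   $$\big(y_\alpha-\epsilon\,e^Tu_\alpha,\ \ u_\alpha-\tau(e^Tu_\alpha)e\big),\tag{4}$$
   and then add $(\epsilon\lambda,\ 2\tau\lambda e)$ to pair $\beta$.

3) Report that there is no solution.

### C. The Progress of One Iteration

The potential is

$$\Phi=\ln\det B-\sum_\alpha|p_\alpha|^4.$$

Initially $B=C^TC$ is a positive definite integer matrix, so $\det B\ge1$. Also $\sum_\alpha|p_\alpha|^4=md^2/(mn)^4\le1$. Hence the algorithm starts with $\Phi\ge-1$ and all $|p_\alpha|\le1$.

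*Lemma 1:* Let $|p|\le1$, $|e|=1$, and $\xi=e^Tp$. Then

$$\left|\frac{p-\tau\xi e}{1-\epsilon\xi}\right|^4\le|p|^4(1+4\epsilon\xi).$$

*Proof:* Put $\kappa=2\tau-\tau^2$. Since $|p|\le1$,

$$|p-\tau\xi e|^2=|p|^2-\kappa\xi^2\le|p|^2(1-\kappa\xi^2).$$

We have $|\xi|\le1$ and $2\kappa-\kappa^2>0.0019>16\epsilon^2$. Therefore

$$(1-\kappa\xi^2)^2\le1-16\epsilon^2\xi^2=(1+4\epsilon\xi)(1-4\epsilon\xi)\le(1+4\epsilon\xi)(1-\epsilon\xi)^4,$$

the last step being Bernoulli's inequality. Square the first display and apply the second. ∎

*Lemma 2:* An iteration that does not return a solution leaves $v$ unchanged, preserves the conditions $y_\alpha>0$, $|p_\alpha|\le2$, and $\det B>0$, and increases $\Phi$ by at least $1/3000$.

*Proof:* Step 2.1 does not change any $y_\alpha$, and it replaces $B$ by $B(I-\frac12ee^T)$. It halves $\det B$, halves $p_\beta$, and lengthens no $p_\alpha$. So $\Phi$ increases by at least $15/16-\ln2>0.2$.

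In step 2.2, all $|p_\alpha|\le1$, $|e|=1$, and $Be=\lambda c_\beta$. The new values of $v$ and $B$ are

$$v-\epsilon Be+\epsilon\lambda c_\beta=v,\qquad B-\tau Bee^T+2\tau\lambda c_\beta e^T=B(I+\tau ee^T).$$

Thus $\det B$ is multiplied by $1+\tau$.

Update (4) multiplies $y_\alpha$ by $1-\epsilon e^Tp_\alpha>0$ and moves $p_\alpha$ to the point $p'_\alpha$ considered in Lemma 1. By that lemma and (3),

$$\sum_\alpha|p'_\alpha|^4-\sum_\alpha|p_\alpha|^4\le4\epsilon\,e^T\sum_\alpha|p_\alpha|^4p_\alpha=4\epsilon\,e^TB^Tx=4\epsilon\lambda\,c_\beta^Tx\le0.$$

The lemma also gives $|p'_\alpha|^4\le1.04$. The final addition replaces $p'_\beta$ by a convex combination of $p'_\beta$ and $2\tau e/\epsilon=e/10$, whose norm is at most $\max(|p'_\beta|,1/10)$. So all norms stay below $2$, and the sum of fourth powers grows by at most $10^{-4}$. The increase of $\Phi$ is at least $\ln(1+\tau)-10^{-4}>1/3000$. ∎

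### D. Completeness and Complexity

It remains to bound $\Phi$ when (2) is solvable. In that case the polyhedron $\{x:Cx\ge\mathbf 1\}$ is nonempty. It has a vertex $x^*$ because $C$ has rank $d$, and Cramer's rule gives $|x^*_j|\le n!$ for every $j$. The vector $v$ keeps its initial value, whose entries are at most $m^2n$ in absolute value. Hence, at all times,

$$\sum_\alpha y_\alpha\le\sum_\alpha y_\alpha c_\alpha^Tx^*=v^Tx^*\le m^2n^2\,n!.$$

Each entry of $B$ has absolute value at most $\sum_\alpha|u_\alpha|\le2\sum_\alpha y_\alpha$. Expanding the determinant and using $m\le2^n$, we get

$$\det B\le(2m^2n^3\,n!)^d\le(2n)^{3n^2},\qquad\text{so}\qquad\Phi\le3n^2\ln2n.\tag{5}$$

*Theorem 1:* The modified ellipsoid learning algorithm is complete. For $n$ elements and $m$ training samples, its complexity is $O(mn^4\ln n)$.

*Proof:* A returned vector has been checked to satisfy (2). If none is returned in $N$ iterations, Lemma 2 gives

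$$\Phi\ge-1+\tfrac{10}{3}n^2\ln2n>3n^2\ln2n.$$

By (5), the system then has no solution.

The elimination and the initial inverse $B^{-1}$ cost $O(mn^2)$. Each iteration multiplies $B$ on the right by $I+\gamma ee^T$, where $\gamma=-\frac12$ or $\gamma=\tau$. So it multiplies $B^{-1}$ on the left by $I-\frac{\gamma}{1+\gamma}ee^T$, at cost $O(d^2)$. The rest of the iteration costs $O(md)$, and $d\le\min(m,n)$. The total for the $n$ elements is $O(n\cdot N\cdot mn)=O(mn^4\ln n)$. ∎

*Remark:* The proof does not need the ellipsoids, but they are easy to see. If $Cz\ge0$ and $v^Tz\le1$, then $B^Tz=\sum_\alpha y_\alpha(c_\alpha^Tz)p_\alpha$, with nonnegative coefficients of sum at most $1$. The truncated solution cone therefore lies in the ellipsoid $\{z:|B^Tz|\le2\}$, whose volume is proportional to $1/\det B$.

## III. The Incompleteness of the Original Algorithm

This section explains why the algorithm had to be changed. It is not used in the proof of Theorem 1.

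Lemma 1 of [1] claims that the vertices of $\{x:Cx\ge0,\ |x_j|\le1\}$ have coordinates in $\{0,\pm1\}$. For $n=5$, take the four rows that have first entry $1$ and exactly one other entry $1$. Then $(1,\frac12,\frac12,\frac12,\frac12)$ is a vertex, so the lemma is false. We now show that the conclusion drawn from it is false too.

In our sign convention, the method of [1] starts from $a_0=0$ and $A_0=nI$. At each step it chooses any row $c$ of (1) violated by the center $a_t$ and sets

$$a_{t+1}=a_t+\frac{A_tc}{(n+1)\sqrt{c^TA_tc}},\qquad A_{t+1}=\frac{n^2}{n^2-1}\left(A_t-\frac2{n+1}\,\frac{A_tcc^TA_t}{c^TA_tc}\right).\tag{6}$$

After $2n^2\ln2n$ steps it reports that there is no solution.

*Theorem 2:* Let $T=T(n)=o(n^3)$. For every sufficiently large $n$ divisible by $3$, there is a solvable system (1) on which the violated rows can be chosen so that none of $a_0,\dots,a_T$ is a solution.

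*Proof:*

*1) The system.* Let $n=3k$ and $\omega=(1,1,2,2,4,4,\dots,2^{k-1},2^{k-1})$. Let $H=\{h\in\{\pm1\}^{2k}:h^T\omega>0\}$. Take as rows all $(g,h)$ with $g\in\{\pm1\}^k$ and $h\in H$, listing the threshold coordinate last. The map $s^\alpha\mapsto c_\alpha$ is a bijection of $\{\pm1\}^n$, so these rows come from a training set. The rows ending in $+1$ are the strict ones. The vector $(0,\omega)$ is a solution.

For $1\le j\le k$, let $b_j\in R^{2k}$ consist of $2j-2$ entries $-1$, two entries $+1$, and then zeros. We have $b_j^T\omega=2$. Replacing the zeros by $\pm(1,-1,\dots,1,-1)$ shows that $b_j$ is in the convex hull of $H$. Moreover $\sum_j2^{-j}b_j=2^{-k}\mathbf 1$ and $\sum_j2^{-j}\ge\frac12$. Hence

$$\min_{h\in H}h^Tq\le2^{1-k}\|q\|_1\qquad\text{for all }q\in R^{2k}.\tag{7}$$

*2) Bounds for every run.* A step of (6) multiplies $\|A_t\|$ by at most $n^2/(n^2-1)$, multiplies $\det A_t$ by at least $(n-1)/(n+1)$, and moves the center by at most $\|A_t\|^{1/2}$. Since $T=o(n^3)$, there is $M=2^{o(n)}\ge1$, independent of the choices, such that

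$$\|A_t\|\le M,\qquad\det A_t\ge M^{-n},\qquad\|a_t\|_1\le M\qquad(t\le T).$$

Write $a_t=(z_t,q_t)$ with $z_t\in R^k$, and let $\eta=2^{1-k}M$. We shall choose the rows inductively so that

$$c^TA_tc\ge M^{-14}\qquad\text{and}\qquad\|z_{t+1}\|_\infty>\eta.\tag{8}$$

Suppose that (8) held at all steps before $t$. By (6),

$$A_{t+1}^{-1}=\Big(1-\frac1{n^2}\Big)\Big(A_t^{-1}+\frac2{n-1}\,\frac{cc^T}{c^TA_tc}\Big).$$

Applying this identity to the earlier steps gives $\operatorname{tr}A_t^{-1}\le1+3TM^{14}$.

*3) Many rows are violated.* Let $J$ index the $\lfloor(k-1)/2\rfloor$ coordinates of $z_t$ of least absolute value. Outside $J$, give $g$ signs opposite to those of $z_t$. Then $g^Tz_t\le-\|z_t\|_\infty$ whatever the signs on $J$. If $t>0$, use (7) to choose $h$ with $h^Tq_t\le\eta$. If $t=0$, take $h=\mathbf 1$, which makes the rows strict. In both cases $a_t$ violates all $2^{|J|}$ resulting rows. In particular, $a_t$ is not a solution.

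*4) The next choice.* For large $n$ we have $|J|\ge n/7$. Hadamard's inequality gives $M^{-n}\le M^n\prod_{l\in J}(A_t)_{ll}$, so $(A_t)_{ll}\ge M^{-14}$ for some $l\in J$. The average of $c^TA_tc$ over the two signs of coordinate $l$ is at least $(A_t)_{ll}$. Thus that sign can always be chosen to meet the first condition in (8).

Give two other coordinates of $J$ the signs $(-,-)$, $(+,-)$, $(-,+)$ in turn, fix the remaining signs, and choose coordinate $l$ as above. This gives three violated rows $r_0,r_1,r_2$. The vectors $r_1-r_0$ and $r_2-r_0$ are independent, so there is a unit vector

$$f=\mu_1(r_1-r_0)+\mu_2(r_2-r_0)$$

orthogonal to $a_t$. It is supported on $J$, and two of its coordinates are $2\mu_1$ and $2\mu_2$, so $|\mu_1|,|\mu_2|\le\frac12$. Consequently one of the three rows, say $c$, satisfies

$$|f^TA_tc|\ge\tfrac12f^TA_tf\ge\frac1{2\operatorname{tr}A_t^{-1}}.$$

With this row,

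$$\sqrt n\,\|z_{t+1}\|_\infty\ge|f^Ta_{t+1}|\ge\frac1{2(n+1)\sqrt{nM}\,(1+3TM^{14})}=2^{-o(n)}.$$

Since $\eta=2^{-n/3+o(n)}$, the second condition in (8) holds for large $n$. This completes the induction. ∎

Thus no constant multiple of the cutoff in [1] makes that algorithm complete. Theorem 2 uses the free choice of violated row allowed in [1]. It makes no claim about (6) under a specially designed selection rule.

## IV. Comparison with Other Proofs

We compare the known approaches by the bound they give and the tools they need. For system (2), the precision parameter in each of them is $L=O(n\ln n)$.

*Central-Cut Ellipsoid Method [2]:*

- It takes $O(n^2L)$ iterations per element, which gives $O(mn^5\ln n)$ for the network.
- By Theorem 2, this iteration count is sharp up to the logarithm when the violated row is arbitrary.

*Rescaled First-Order Methods [9]:*

- The proofs are elementary, but the cost per element is $O(m^2n^2L)$ or $O(mn^3\sqrt{\ln m}\,L)$. Theorem 1 requires $O(mn^2L)$.

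*Vaidya's Methods [3], [4]:*

- The interior-point method [3] gives the bound for $m\le n^2$. It follows a central path with delayed updates of an inverse.
- The volumetric method [4] gives the bound for $m\ge n^2$. It needs Hessian estimates for the volumetric barrier, Newton recentering, and deletion of constraints. Maass and Turán [10] applied it to the learning of threshold elements.

*Fast Cutting-Plane Methods [5], [6]:*

- Each gives the bound for all $m$, so the bound itself is not new.
- The method of Jiang, Lee, Song, and Wong [5] is randomized. It maintains leverage scores with a layered data structure and fast rectangular matrix multiplication.
- The method of Obozov and Gasnikov [6] is deterministic and is the closest in its guarantees. As in Lemma 2, one potential pays for both cuts and correction steps. Their proof also needs leverage scores, deletions, recentering, and a hierarchy of approximate inverses updated by fast matrix multiplication.

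*Yamnitsky–Levin Method [7], [8]:*

- This is the closest in form. Levin's version [8] already has the fixed vector $v$, the rank-one update of a nonsymmetric matrix, and a log-determinant bounded through the multipliers.
- Its guaranteed gain per iteration is $1/(2n^2)$, against a constant in Lemma 2.

*The Present Method:*

- The pairs $(y_\alpha,u_\alpha)$ are modeled on the dual variables of the largest inscribed ellipsoid, which underlies the method of [11]. We replace the dual constraints $|u_\alpha|\le y_\alpha$ by a penalty, in the spirit of the Lewis-weight smoothing of [12]. Rank-one changes of scale go back to Shor [13].
- The trial point (3) is chosen so that any violated row makes the first-order change of the penalty under the shift of the $y_\alpha$ nonpositive. A contraction in the single direction $e$ absorbs the higher-order terms. For this reason no center is ever computed, and the only inverse is maintained exactly.

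## V. Conclusions

The main theorem of [1] is false for the algorithm printed there. With the update of Section II, its completeness claim and its $O(mn^4\ln n)$ bound hold for every training set, and they follow from Bernoulli's inequality and Cramer's rule. The constants have not been optimized. As in [1], the result counts arithmetic operations and does not address rounding or bit complexity.
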